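# A Cubic Threshold for Private Cross-Silo Federated Learning in Interpolation Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far interpolation can improve the utility of differentially private federated learning without a trusted server. Suppose that $P$ clients hold $n_{\rm loc}$ records each, with smooth convex losses on $\mathbb R^d$ that have a common zero. Let $U=\sqrt d/(n_{\rm loc}\sqrt P\varepsilon)$ be the utility of DP-SGD. We measure the loss after discarding a small constant fraction of the records. For $P\ge d$ and $1/d\lesssim U\le1/\sqrt d$, the optimal loss is $\widetilde\Theta(U^2)$. Once $U$ falls below $1/d$, it becomes exponentially small, with no growth condition. The transition therefore occurs at $Pn_{\rm loc}^2\varepsilon^2=\widetilde\Theta(d^3)$. With fewer than $d$ clients, high accuracy requires $\widetilde\Omega(d/\varepsilon)$ records per client, as many as a client needs on its own. Our lower bound holds for arbitrary mechanisms inside each client, full interaction and unbounded computation. It assumes only that the whole transcript is private.

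## 1 Introduction

In cross-silo federated learning, several institutions train one model while each keeps its own records. When the server is not trusted, everything an institution sends must be differentially private (DP) with respect to those records. For Lipschitz convex losses, the resulting excess risk is, up to logarithms,

$$U:=\frac{\sqrt d}{n_{\rm loc}\sqrt P\,\varepsilon},$$

where $d$ is the dimension, $P$ is the number of clients and $n_{\rm loc}$ is the size of each local dataset (Lowy & Razaviyayn, 2023).

Many models interpolate their data, meaning that one parameter gives zero loss on every record. Per-sample gradients then shrink during training, which suggests that the privacy noise can shrink too. Asi et al. (2022) confirmed this under quadratic growth and obtained nearly exponential rates. Without growth, they showed that the average loss does not improve in general.

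Fukami et al. (2025) considered the loss on a $q$-fraction of the records. Using an adaptive clipping radius and no growth condition, they bounded it by a sum of powers of $U$ with exponents between $10/9$ and $2$, multiplied by data-dependent factors. This raises two questions. What is the best possible rate? When does interpolation alone give exponential accuracy?

A trusted server reaches loss $\alpha$ on most records with $O(d\log(1/\alpha)/\varepsilon)$ records in total. A lower bound for federated learning must therefore exploit the separation between clients. It must also allow each client to act as a trusted server for its own records and to reuse them over many rounds.

### Main Contributions

Our main result, Theorem 2, is such a lower bound. For $\alpha\le1/d$, every private protocol that reaches loss $\alpha$ on most records needs

$$(P\vee d)\,n_{\rm loc}^2\varepsilon^2\ \ge\ \widetilde\Omega\big(\min\{d/\alpha,\ d^3\}\big).$$

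Theorem 1 matches this when $P\ge d$, using an algorithm that adapts the shape of the clipping region. For accuracy $\alpha=d^{-k}$ with constant $k\ge2$, the required value of $n_{\rm loc}\varepsilon$ is as follows, up to logarithms.

| Number of clients | Necessary | Sufficient |
|---|---|---|
| $P=1$ | $d$ | $d$ |
| $1<P<d$ | $d$ | $d^{3/2}/\sqrt P$ |
| $d\le P\le d^3$ | $d^{3/2}/\sqrt P$ | $d^{3/2}/\sqrt P$ |

The first row was known. The middle row has a gap that we do not close. Its lower bound already shows that the usual $\sqrt P$ gain from collaboration is absent at high accuracy until there are about $d$ clients.

### Related Works

Making most losses small is a private convex feasibility problem. In the central model, Kaplan et al. (2025) and Ene et al. (2025) privatized rescaled perceptrons (Dunagan & Vempala, 2008). Chu & Zhang (2026) gave a polynomial-time algorithm that violates $\widetilde O(d^{3/2}/\varepsilon)$ linear constraints, and a lower bound linear in $d$. The exponent $3/2$ in our upper bound is theirs. We give a short federated version for smooth convex losses. In the central model the exponential mechanism beats this exponent, whereas we show that it is information-theoretically optimal with many clients and no trusted server.

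Chen et al. (2025) normalize features by a privately learned matrix in linear regression. Chen & Rakhlin (2025) prove that locally private linear regression can require a number of users quadratic in $d$. Lower bounds for local and federated estimation often control the trace of the Fisher information (Barnes et al., 2020; Cai et al., 2024). For a $d$-dimensional target this approach naturally stops at $Pn_{\rm loc}^2\varepsilon^2\approx d^2$. We must show that a protocol has to learn about $d^2$ nuisance parameters that it never outputs. This resembles the memory lower bounds of Marsden et al. (2022).

Full interaction can save exponentially many samples over sequential interaction (Joseph et al., 2020). The lower bounds of Lowy & Razaviyayn (2023) handle repeated participation through a composition assumption, which we do not make.

Our proof borrows four ideas:

- masking by sums of random table entries (Maurer, 1992);
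- the log-determinant potential (Abbasi-Yadkori et al., 2011);
- the cavity method (Mézard et al., 1987);
- the entropy argument for quantum random access codes (Nayak, 1999).

## 2 Notation and Problem Settings

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|v\|_M^2=v^\top Mv$, and $a\vee b=\max\{a,b\}$. Tildes hide powers of $\log(dPn_{\rm loc}R/\delta)$, with $R$ defined below.

**Objective Function.** Client $p\in[P]$ holds a dataset $D_p$ of $n_{\rm loc}$ records, and $D$ is their union. Record $z$ has loss $\ell_z:\mathbb R^d\to\mathbb R_{\ge0}$.

**Differential Privacy Constraint.** A protocol produces a public transcript $\Pi$ of $R$ messages, and $\Pi_t$ denotes the first $t$ of them. The prefix $\Pi_{t-1}$ determines the next speaker $p_t$. The next message has a density, with respect to a fixed measure, that depends arbitrarily on $\Pi_{t-1}$ and $D_{p_t}$. Private client state can be integrated out, and server randomness counts as a message. The output $\hat x$ is a function of $\Pi$.

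The protocol is $(\varepsilon,\delta)$-DP if

$$\mathbb P_D(\Pi\in S)\le e^\varepsilon\,\mathbb P_{D'}(\Pi\in S)+\delta$$

whenever $D$ and $D'$ differ in one record. We assume $\varepsilon\le1$ and $\delta\le1/e$.

**Definition 1** (Trimmed loss). Let $f_q(x)$ be the smallest average of $\ell_z(x)$ over a subset of at least $q|D|$ records. Let ${\rm err}_\alpha(x)$ be the fraction of records with $\ell_z(x)>\alpha$.

The first quantity is the one bounded by Fukami et al. (2025). If ${\rm err}_\alpha\le1-q$, then $f_q\le\alpha$. Conversely, $f_q\ge\alpha({\rm err}_\alpha-(1-q))$.

A dataset is *admissible* if it satisfies the following assumptions. Their constants are set to one by rescaling.

**Assumption 1** (Convexity and smoothness). Each $\ell_z$ is convex and has a $1$-Lipschitz gradient.

**Assumption 2** (Interpolation). Some $x_*$ with $\|x_*\|\le1$ has $\ell_z(x_*)=0$ for all $z\in D$.

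## 3 Approach and Proposed Algorithm

### 3.1 Review of Adaptive Clipping

DP-SGD clips each gradient to a ball and adds noise proportional to the radius. Adaptive clipping lowers the radius as the gradients shrink. Without a growth condition, a small loss may still leave a long distance to travel in flat directions. Spherical noise then overwhelms the signal in those directions.

### 3.2 Our Approach

To obtain exponential accuracy, we normalize gradients with respect to an ellipsoid that is learned during training. This requires estimating $d^2$ numbers.

To show that no protocol is cheaper, we hide a classification problem under a mask. Each feature vector is a small signal plus a sum of $O(\log d)$ rows from unknown tables. The record also lists which rows were used, so a linear classifier can cancel the mask.

We attach to the transcript a matrix $M\succeq I$ that measures how sensitive the messages are in each direction. The proof has three parts.

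1. The matrix $M$ bounds how precisely the transcript locates the rows.
2. Messages can be very sensitive only in directions in which the rows are located precisely. Combined with the first part, this forces $\log\det M$ to be small.
3. When $\log\det M$ is small, the transcript says little about the signal.

The second part is where large local datasets cause difficulty. A client can use its other records to decide what to reveal about a given record. Hence $M$ depends on the unknown rows in a complicated way. An inequality for matrix relative entropy shows that, even so, deleting a typical row barely changes $M$ in any direction.

### 3.3 Proposed Algorithm

**Algorithm 1** (Ellipsoidal adaptive clipping, with target $\alpha\in(0,1]$)

1. Set $x_0=0$, $A_0=4I$, and
$$T=\Big\lfloor\frac{Pn_{\rm loc}^2\varepsilon^2}{32\log(1/\delta)}\Big\rfloor,\quad \nu=6\sqrt{d+\log T},\quad \eta=\frac1\nu\sqrt{\frac{\log(4/\sqrt\alpha)}{T}},\quad \lambda=62\eta^2\nu^2.$$
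2. For $t=0,\dots,T-1$:
   - For each record, let $u_z$ be the unit vector along $A_t^\top\nabla\ell_z(x_t)$. Set $u_z=0$ if $\ell_z(x_t)\le\alpha$ or the gradient vanishes.
   - Each client sends its local averages of $u_z$ and $u_zu_z^\top$, with independent $N(0,P)$ noise on every entry.
   - The server averages the messages into $\hat b_t$ and $\hat C_t$, and sets
$$x_{t+1}=x_t-\eta A_t\hat b_t,\qquad A_{t+1}=e^\lambda A_t\exp(-\eta\hat C_t).$$
3. Return a uniformly random one of $x_0,\dots,x_{T-1}$.

The *spherical variant* keeps $A_t=I$ and uses $\eta=1/\sqrt{2dT}$. It is the classical perceptron with noise.

## 4 Theoretical Analysis

### 4.1 DP Guarantee Analysis

**Proposition 1** (Privacy). *Both variants of Algorithm 1 are $(\varepsilon,\delta)$-DP on all datasets.*

### 4.2 Utility Analysis

**Theorem 1** (Upper bound). *Let $T\ge1$. On every admissible dataset, Algorithm 1 satisfies*

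$$\mathbb E\,{\rm err}_\alpha(\hat x)=O\left(\sqrt{\frac{d^2(d+\log T)\log(16/\alpha)}{T}}\right).$$

*The spherical variant satisfies $\mathbb E\,{\rm err}_\alpha(\hat x)\le\sqrt{2d/(\alpha T)}$.*

### 4.3 Lower Bound Analysis

Let $\Lambda:=\log(10dPn_{\rm loc}R)$.

**Theorem 2** (Lower bound for all protocols). *There are absolute constants $C_0,C_1$ with the following property. Suppose that $n_{\rm loc}\varepsilon\ge1$, $0<\alpha\le1/d$, $\delta\le e^{-C_0\Lambda}$, and*

$$(P\vee d)\,n_{\rm loc}^2\varepsilon^2\le\Lambda^{-C_1}\min\{d/\alpha,\ d^3\}.\tag{1}$$

*Then every $(\varepsilon,\delta)$-DP protocol with at most $R$ messages has $\mathbb E\,{\rm err}_\alpha(\hat x)\ge1/6$ on some admissible dataset. The losses can be taken to be $1$-Lipschitz smoothed hinge losses of a linear classifier.*

Fix $q\in[0.9,1)$. Let ${\rm Opt}_q$ be the infimum of the $\alpha$ for which some such protocol achieves $f_q(\hat x)\le\alpha$ with probability $0.99$ on every admissible dataset.

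**Corollary 1** (Optimal utility). *Suppose that $n_{\rm loc}\varepsilon\ge1$, $R\ge P^2n_{\rm loc}^2$ and $0<\delta\le e^{-C_0\Lambda}$.*

1. *If $P\ge d$ and $\Lambda^{C_1}/d\le U\le1/\sqrt d$, then ${\rm Opt}_q=\widetilde\Theta(U^2)$.*
2. *For every $P$, ${\rm Opt}_q\le16\exp\big(-\widetilde\Omega(1/(dU)^2)\big)$.*
3. *For every $P$, if $n_{\rm loc}\varepsilon\le\Lambda^{-C_1}\min\{d,\ d^{3/2}/\sqrt P\}$, then ${\rm Opt}_q\ge1/(40d^2)$.*

*Proof.* The upper bounds follow from Theorem 1 and Markov's inequality. If the claimed bound exceeds one, return $0$.

For the lower bounds, $\mathbb E\,{\rm err}_\alpha\ge1/6$ implies that ${\rm err}_\alpha\ge1/8$ with probability at least $1/21$. On that event, $f_q\ge\alpha/40$. Apply Theorem 2 with $\alpha=U^2\Lambda^{-C_1}$ for the first claim and $\alpha=d^{-2}$ for the third. ∎

**Remark 1** (Comparison with an adaptive radius). The spherical variant attains $\widetilde O(U^2)$ with no data-dependent factor. In the range of the first claim, no private protocol improves on it by more than logarithmic factors. This covers every choice of clipping rule, preconditioner and local training procedure.

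**Remark 2** (Comparison with a trusted server). A trusted server can sample from the ball of radius two with density proportional to $\exp(-\varepsilon|D|\,{\rm err}_\alpha(x)/2)$ (McSherry & Talwar, 2007). A ball of radius $\sqrt\alpha$ has zero error, so the expected error is $O(d\log(4/\alpha)/(\varepsilon|D|))$. Thus Theorem 2 is tight for $P=1$ at the accuracies in the table, and $P\vee d$ cannot be replaced by $P$.

## 5 Conclusion

For at least $d$ clients, we located the onset of exponential accuracy under interpolation and determined the optimal rate leading up to it. Three questions remain open: the gap for $1<P<d$, the exact exponent in the exponential regime, and the case of identically distributed clients. In our hard instance, each client samples from its own distribution.

## A Preliminary

We use standard Gaussian concentration and the following results. Two laws are *$(1,\delta)$-close* if the DP inequality with $\varepsilon=1$ holds in both directions.

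**Lemma 1** (Consequences of privacy).

*(a) Let $\mathbb P,\mathbb P'$ be equivalent and $(1,\delta)$-close, and let $\rho_t=d\mathbb P/d\mathbb P'$ along a filtration. Then $\mathbb P(\max_t\rho_t>e^2)\le2\delta$.*

*(b) Let $Y$ be a $(1,\delta)$-DP function of independent records, and let $z'$ be an independent copy of the record $z$. Then $(Y,z)$ and $(Y,z')$ are $(1,\delta)$-close.*

*Proof.* The event $E$ in (a) satisfies $e^2\mathbb P'(E)\le\mathbb P(E)\le e\,\mathbb P'(E)+\delta$. For (b), exchange $z$ and $z'$. ∎

**Lemma 2** (Matrix relative entropy). *For $X,Y\succeq0$, let $\mathsf D(X\|Y)={\rm tr}(X\log X-X\log Y-X+Y)$. Then $\mathsf D(\sum_iX_i\|\sum_iY_i)\le\sum_i\mathsf D(X_i\|Y_i)$. Moreover, $\mathsf D\ge0$, and $\mathsf D(X\|Y)\ge\|X\|$ whenever $\|X\|\ge e^2\|Y\|$.*

*Proof.* The first claim follows from homogeneity and joint convexity (Lindblad, 1974). For the others, take eigenpairs $(x_a,u_a)$ of $X$ and $(y_b,v_b)$ of $Y$. Then

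$$\mathsf D(X\|Y)=\sum_{a,b}\langle u_a,v_b\rangle^2\big(x_a\log(x_a/y_b)-x_a+y_b\big).$$

Every term is nonnegative. Keep only those for one top eigenvector of $X$. ∎

**Lemma 3** (Information from the score). *Let $X\sim N(0,I_r)$. Let $Y$ have a smooth positive likelihood with square-integrable score $\varphi=\nabla_X\log p(Y\mid X)$. For any matrix $M\succeq I$ determined by $Y$,*

$$I(X;Y)\le\tfrac12\mathbb E\log\det M+\sqrt{r\,\mathbb E\|\varphi\|^2_{M^{-1}}}.$$

*Proof.* Let $\mathcal J=\mathbb E[(X-\varphi)(X-\varphi)^\top\mid Y]$ be the posterior Fisher matrix. Stam's inequality says that the posterior entropy is at least $\frac12\log\det(2\pi e\mathcal J^{-1})$ (Dembo et al., 1991). With Hadamard's inequality, this gives $I(X;Y)\le\mathbb E\sum_i\log\sqrt{\mathcal J_{ii}}$.

Work in an eigenbasis of $M$, and write $\mathbb E[\varphi_i^2\mid Y]=M_{ii}k_i$. Integration by parts gives $\mathbb E[(X_i-\varphi_i)X_i\mid Y]=1$. Hence $\mathcal J_{ii}\le1+\sqrt{\mathcal J_{ii}M_{ii}k_i}$, and so $\sqrt{\mathcal J_{ii}}\le\sqrt{M_{ii}}(1+\sqrt{k_i})$. Take logarithms, sum, and apply Cauchy–Schwarz. ∎

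## B DP Guarantee Analysis

**Proof of Proposition 1.** Each message has squared sensitivity at most $8/n_{\rm loc}^2$. By composition, the transcript is $\rho$-zero-concentrated DP with

$$\rho=\frac{4T}{Pn_{\rm loc}^2}\le\frac{\varepsilon^2}{8\log(1/\delta)}.$$

This implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP (Bun & Steinke, 2016). The first parameter is at most $\varepsilon$. ∎

## C Utility Analysis

**Proof of Theorem 1.** Put $\gamma=\sqrt\alpha$. By smoothness, every $y$ within distance $\gamma$ of $x_*$ has $\ell_z(y)\le\alpha$. By convexity, $\langle\nabla\ell_z(x_t),y-x_t\rangle<0$ whenever $\ell_z(x_t)>\alpha$.

*Spherical variant.* Taking $y=x_*+\gamma u_z$ gives $\langle u_z,x_t-x_*\rangle\ge\gamma$ whenever $u_z\ne0$. Therefore

$$\mathbb E\|x_{t+1}-x_*\|^2\le\mathbb E\|x_t-x_*\|^2-2\eta\gamma\,\mathbb E\,{\rm err}_\alpha(x_t)+2\eta^2d.$$

Summing over $t$ proves the claim.

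*Ellipsoidal variant.* We may assume $\eta\nu\le1$, since otherwise the bound is trivial. Write $\hat b_t=b_t+\xi_t$ and $\hat C_t=C_t+\Xi_t$, where the noise entries are standard Gaussian. Note that ${\rm tr}\,C_t={\rm err}_\alpha(x_t)$. With probability at least $1-1/T$, all $\|\hat b_t\|$ and $\|\hat C_t\|$ are at most $\nu$.

Fix one of the $2d$ points $y=x_*\pm\gamma e_i$, and let $v_t=A_t^{-1}(y-x_t)$. Then $\|v_0\|^2\le1/4$ and

$$v_{t+1}=e^{-\lambda}\exp(\eta\hat C_t)(v_t+\eta\hat b_t).$$

Suppose $\|v_t\|\le1$. Then $\langle u_z,v_t\rangle\in[-1,0]$ for every $z$, so $\langle v_t,C_tv_t+b_t\rangle\le0$. Also, $e^\lambda v_{t+1}$ differs from $v_t+\eta(\hat C_tv_t+\hat b_t)$ by at most $3\eta^2\nu^2$. It follows that

$$\|v_{t+1}\|^2\le e^{-2\lambda}\big(\|v_t\|^2+2\eta\zeta_t+31\eta^2\nu^2\big),\qquad \zeta_t:=\langle v_t,\Xi_tv_t+\xi_t\rangle\mathbf 1[\|v_t\|\le1].$$

Unroll this recursion. The constant terms sum to at most $31\eta^2\nu^2/(2\lambda)=1/4$. Each $\zeta_t$ is conditionally centered Gaussian with variance at most two. The noise terms therefore have a sub-Gaussian sum with variance parameter at most $2\eta^2/\lambda=1/(31\nu^2)$. With probability at least $1-1/T$, this sum is at most $1/2$ for all times and all $2d$ points. Induction gives $\|v_T\|\le1$.

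Subtracting the two points for each $i$ yields $\|A_T^{-1}e_i\|\le1/\gamma$. By Hadamard's inequality,

$$\eta\sum_t{\rm tr}\,\hat C_t-Td\lambda-d\log4=\log\det A_T^{-1}\le d\log(1/\gamma).$$

Consequently, $\mathbb E\,{\rm err}_\alpha(\hat x)\le63d\nu\sqrt{\log(4/\gamma)/T}+\sqrt{d/T}+2/T$. ∎

## D Lower Bound Analysis

### D.1 Conventions

We first fix a small absolute constant $c$, then a large $C_0$, and then a larger $C_1$. Condition (1) gives $1\le n_{\rm loc}\varepsilon\le d\Lambda^{-C_1/2}$. In particular, $d$ and $\Lambda$ are as large as we need.

A quantity is *polynomial* if it is $e^{O(\Lambda)}$. It is *negligible*, written ${\rm negl}$, if it is $e^{-\Omega(C_0\Lambda)}$. Negligibility is preserved by polynomial factors and square roots. In matrix inequalities, ${\rm negl}$ denotes a negligible multiple of $I$.

Each client receives $n=\lceil n_{\rm loc}/\lfloor1/\varepsilon\rfloor\rceil\le3n_{\rm loc}\varepsilon$ records and repeats each at most $\lfloor1/\varepsilon\rfloor$ times. We make all message densities positive by mixing in a fixed positive density with negligible weight. By group privacy, the transcript is $(1,{\rm negl})$-DP in each of these records.

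### D.2 The Hard Instance

Set

$$m=\Big\lfloor\frac d{4\Lambda}\Big\rfloor,\quad s=\lfloor\log_2(c^2m)\rfloor-1,\quad r=\Big\lfloor\frac m{\Lambda^2}\Big\rfloor,\quad \tau^2=2^{-s}\vee\alpha d,\quad K=\Big\lceil\frac{\Lambda d}P\Big\rceil.$$

Then $r+sm\le d$, $1/m\le\tau^2\le1$ and $n\le c^2m$.

The hidden parameter is $\Theta=(\theta,W)$. The signal is $\theta\sim N(0,\frac{\Lambda^3}rI_r)$. The array $W$ consists of $s$ tables with independent rows $w_{bj}\sim N(0,I_r)$, for $b\in[s]$ and $j\in[m]$.

Given $\Theta$, each client independently has $K$ hidden *cores* $(y,u)$. Each core consists of a uniform sign $y$ and an independent $u\sim N(\theta,I_r)$. The client's records are drawn independently as follows.

1. Choose one of its cores $(y,u)$ uniformly.
2. For each table $b$, draw a *token* $(j_b,v_b)$, where $j_b$ is uniform and $v_b=w_{bj_b}+\tau\xi_b$.
3. Output $z=(y,j_1,\dots,j_s,h)$, where $h=\sum_bv_b+\tau(yu+\xi_0)$.

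All the $\xi$'s are independent standard Gaussian vectors. The feature vector and the loss are

$$a=\frac{(h,\sqrt m\,e_{j_1},\dots,\sqrt m\,e_{j_s})}{\sqrt{2sm}},\qquad \ell_z(x)={\rm Hub}\big(2\tau/\sqrt d-y\langle a,x\rangle\big).$$

Here ${\rm Hub}(t)$ equals $0$ for $t\le0$, $t^2/2$ on $[0,1]$, and $t-1/2$ for $t\ge1$. A misclassified record, meaning one with $y\langle a,x\rangle\le0$, has loss at least $2\tau^2/d>\alpha$. Any record with $\|a\|>1$ is replaced by a fixed valid record $\bot$ before the protocol sees it.

**Lemma 4.** *Except with negligible probability, no record is replaced and the dataset is admissible.*

*Proof.* Each $h$ is marginally a centered Gaussian with covariance at most $3sI_r$. Outside a negligible event, $\|h\|^2\le12sr\le sm$, so $\|a\|\le1$.

Put $\bar\theta=\theta/\|\theta\|$ and

$$x_*=\frac1{3\sqrt s}\Big(\bar\theta,\ \big(-\langle\bar\theta,w_{bj}\rangle/\sqrt m\big)_{b,j}\Big).$$

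Then $9s\|x_*\|^2$ has the law of $1+\chi^2_{sm}/m$. The rows cancel in the inner product, leaving

$$y\langle a,x_*\rangle=\frac{\tau(\|\theta\|+\zeta)}{3s\sqrt{2m}},\qquad\zeta\sim N(0,s+2).$$

Outside a negligible event, $\|x_*\|\le1$ and $\|\theta\|+\zeta\ge\Lambda^{3/2}/4$ for all records. Since $s\le2\Lambda$ and $sm\le d$, the margin is at least $2\tau/\sqrt d$. ∎

### D.3 The Potential

**Likelihood increments.** The density of $\Pi_t$ given the data factors as $\prod_p\mathcal L_{p,t}(D_p)$. Fix a client $p$ and a slot $i\in[n]$.

- The *side data* $\sigma$ consist of the client's cores and its other $n-1$ records, including their tokens.
- $\mathbb P^{p,i}$ denotes the experiment in which slot $i$ holds $\bot$.
- $\omega_t^{p,i}$ is the density of $\mathbb P^{p,i}$ with respect to the true law $\mathbb P$ on $(\Theta,\Pi_t)$.

By privacy, the two laws of $(\Theta,\Pi)$ have the same negligible events. By Lemma 1(a), $\omega_t^{p,i}\in[e^{-2},e^2]$ outside such an event.

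For a candidate record $z$ in slot $i$, define

$$\rho_t=\frac{\mathcal L_{p,t}(z,\sigma)}{\mathcal L_{p,t}(\bot,\sigma)},\qquad \bar\rho_t=\rho_t\mathbf 1\Big[\max_{t'\le t}\rho_{t'}\le e^2\Big],\qquad Q_t=\bar\rho_t-\mathbb E^{p,i}[\bar\rho_t\mid\sigma,\Pi_{t-1}].$$

The function $Q_t(z,\sigma,\Pi_t)$ does not depend on $\Theta$. It is bounded by $e^2$ and vanishes unless $p_t=p$.

Under $\mathbb P^{p,i}$, conditionally on $(\Theta,\sigma)$, the process $\rho_t$ is a martingale and $\bar\rho_t$ is a supermartingale. Write $\bar\rho_t=1+\sum_{t'\le t}Q_{t'}-\mathcal A_t$, with $\mathcal A_t$ increasing. Lemma 1(a) gives $\mathbb E^{p,i}\mathcal A_t=\mathbb E^{p,i}(\rho_t-\bar\rho_t)={\rm negl}$. Also,

$$\mathbb E^{p,i}Q_t^2\le\mathbb E^{p,i}\big[\bar\rho_t^2-\bar\rho_{t-1}^2+2e^2(\mathcal A_t-\mathcal A_{t-1})\big].$$

Therefore, for every fixed $(z,\Theta,\sigma)$,

$$\mathbb E^{p,i}\Big|\rho_t-1-\sum_{t'\le t}Q_{t'}\Big|={\rm negl},\qquad\sum_t\mathbb E^{p,i}Q_t^2=O(1).\tag{2}$$

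The second bound takes the place of a composition assumption.

**Auxiliary measures.** Given $(\Theta,\Pi_{t-1})$, put $p=p_t$ and define a probability measure $\mu_{ti}$ as follows.

1. Draw $\sigma$ and a virtual $t$-th message from $\mathbb P^{p,i}(\cdot\mid\Theta,\Pi_{t-1})$.
2. Draw a *fresh* record $z$ using the cores in $\sigma$.

Let $Q$ be the resulting value of $Q_t$. We regard cores and token values as coordinates of the sample space. Then $\Theta$ enters $\mu_{ti}$ only through their Gaussian densities and the normalizing constant.

Let $F=\mathbb E_{\xi_0}Q$ and $g_s=\tau^{-1}\mathbb E_{\xi_0}[Q\xi_0]$, averaging over the last noise vector of the fresh record. Thus $g_s$ is the gradient of $F$ in any one fresh token value, and $\|g_s\|^2\le\tau^{-2}\mathbb E_{\xi_0}Q^2$. For $0\le k<s$, let $g_k$ be the average of $g_s$ over the fresh tokens $k+1,\dots,s$. Define

$$\mu[f]=\frac{n\tau^2}m\sum_{t,i}\mathbb E_{\mu_{ti}}f,\qquad H=\sum_{k=0}^s2^{-k}g_kg_k^\top,\qquad M=I+\mu[H].$$

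Both $H$ and $M$ are polynomially bounded. Put

$${\rm rk}={\rm tr}(I-M^{-1}),\qquad\Phi=\mathbb E\log\det M,\qquad\mathcal E=Pn^2\tau^2/m.$$

We have

$$\Phi=O(\Lambda)\,\mathbb E\,{\rm rk},\qquad\mathbb E\,\mu[Q^2]=O(\mathcal E).\tag{3}$$

The first bound uses $\log x\le(1+\log x)(1-1/x)$ for $x\ge1$. The second follows from (2) and the bounds on $\omega_t^{p,i}$.

**Regularity.** Call $(\Theta,\Pi)$ *regular* if $\sum_jw_{bj}w_{bj}^\top\preceq9mI$ for every $b$, and each event below has $\mu_{ti}$-probability at most $e^{-C_0\Lambda/4}$ for all $t,i,b$ and all unit vectors $e$.

- **(R1)** List the table-$b$ indices of the side records and the fresh record as $J_1,\dots,J_n$. For some $l$, the realized $J_l$ has conditional probability above $8/m$ given $J_1,\dots,J_{l-1}$.
- **(R2)** Some row carries more than $\Lambda$ tokens, or some token has $|\langle e,\xi\rangle|>\Lambda$.

**Lemma 5.** *$(\Theta,\Pi)$ is regular except with negligible probability.*

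*Proof.* The bound on $W$ is standard, since $r\le m$. For the rest, work under $\mathbb P^{p,i}$. By Markov's inequality and a union bound, it suffices to show that each event has probability $e^{-(C_0-O(1))\Lambda}$.

For (R1), condition on $\Theta$ and $J_1,\dots,J_{l-1}$. The transcript law given $J_l=j$ is close, by privacy, to its law without that condition. Apply Lemma 1(a) and Bayes' rule.

For (R2), choose a nearly maximizing $e$ as a function of $(\Theta,\Pi_{t-1})$. Lemma 1(b), applied given the cores, reduces the tail of $\langle e,\xi\rangle$ to a Gaussian tail. Finally, a row carries at least $k$ tokens with probability at most $1/k!$, because $n\le m$. ∎

We also need a comparison between reweighted measures.

**Lemma 6.** *Let $\pi'\propto\lambda\pi$ be probability measures. Suppose that $\{\lambda\notin[1/2,2]\}$ is negligible under both. For polynomially bounded $f\ge0$, we have $\mathbb E_{\pi'}f\le5\mathbb E_\pi f+{\rm negl}$, and the same with $\pi$ and $\pi'$ exchanged.*

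*Proof.* We have $\mathbb E_\pi\lambda\ge2/5$, so $d\pi'/d\pi\le5$ outside the exceptional set. For the converse, use $1/\lambda$. ∎

### D.4 The Potential Bounds the Scores

Let $\psi_{bj}$ and $\psi_\theta$ be the gradients of $\log p(\Pi\mid\Theta)$ in $w_{bj}$ and $\theta$. They are conditional expectations of Gaussian scores, so they have polynomial fourth moments.

**Lemma 7.** *For every $b$,*

$$\frac1m\sum_j\mathbb E\|\psi_{bj}\|^2_{M^{-1}}\le O(2^b\Phi)+{\rm negl},\qquad\mathbb E\|\psi_\theta\|^2_{M^{-1}}\le O(m\Phi)+{\rm negl}.$$

*Proof.* Fix one of the parameters $w_{bj}$ or $\theta$. Its effect on a record can be reproduced by shifting $\xi_0$. The corresponding score is $S=\mathbf 1[j_b=j]\xi_0/\tau$ or $S=y\xi_0$, respectively.

Clients are independent given $\Theta$. The score of $\Pi_t$ is therefore $\psi_t=\sum_p\psi_{p,t}$, where the product rule gives

$$\psi_{p,t}=\sum_i\omega_t^{p,i}\,\mathbb E^{p,i}\big[\mathbb E_z[\rho_tS]\ \big|\ \Theta,\Pi_t\big].$$

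Here $\mathbb E_z$ averages over a fresh record. Define

$$G_t=\sum_{t'\le t}\mathbb E_z[Q_{t'}S],\qquad Y_t^{p,i}=\omega_t^{p,i}\,\mathbb E^{p,i}[G_tG_t^\top\mid\Theta,\Pi_t].$$

By (2), Markov's inequality and Cauchy–Schwarz, $\psi_{p,t}\psi_{p,t}^\top\preceq15n\sum_iY_t^{p,i}+{\rm negl}$ outside a negligible event. Hence

$$X_t:=\sum_{p\ne p'}\psi_{p,t}\psi_{p',t}^\top+15n\sum_{p,i}Y_t^{p,i}\ \succeq\ \psi_t\psi_t^\top-E_tI,$$

where $E_t\ge0$ has negligible mean.

Given $\Theta$, each $\psi_{p,t}$ is a martingale, and only one of them moves at each step. The first sum in $X_t$ is thus a martingale. Also, $G_t$ is a martingale under $\mathbb P^{p,i}$. Writing $\Delta$ for increments and changing measure gives

$$\mathbb E[\Delta X_t\mid\Theta,\Pi_{t-1}]=15n\sum_i\omega_{t-1}^{p_t,i}\,\mathbb E_{\mu_{ti}}[\Delta G_t\Delta G_t^\top].\tag{4}$$

Let $M_t$ be defined like $M$, using only the first $t$ steps. It is increasing and is determined by $(\Theta,\Pi_{t-1})$. Since $X_{t-1}\succeq-E_{t-1}I$, summation by parts yields

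$$\mathbb E\|\psi_R\|^2_{M^{-1}}\le\sum_t\mathbb E\,{\rm tr}(M_t^{-1}\Delta X_t)+{\rm negl}.$$

We may replace $\omega$ in (4) by $e^2$ at negligible cost.

For $\theta$, we have $\Delta G_t=\tau\mathbb E_z[yg_0]$. So (4) is at most $O(m)\Delta M_t$.

For $w_{bj}$, we have $\Delta G_t=\mathbb E_z[\mathbf 1[j_b=j]g_b]$. By Cauchy–Schwarz, the outer products of these vectors sum over $j$ to at most $m^{-1}\mathbb E_z[g_bg_b^\top]$. The sum of (4) over $j$ is therefore at most $O(2^b\tau^{-2})\Delta M_t\preceq O(2^bm)\Delta M_t$.

Finally, concavity gives $\sum_t{\rm tr}(M_t^{-1}\Delta M_t)\le\log\det M$. ∎

### D.5 Few Rows Are Heavy

Fix a table $b$. Let $T_j$ be the event, under $\mu_{ti}$, that a side record or the fresh record uses row $j$ of this table. Call $j$ *light* if $\mu[\mathbf 1_{T_j}H]\preceq cM$, and *heavy* otherwise.

Counting traces only bounds the number of heavy rows by $n\,{\rm rk}/c$. The next lemma replaces the factor $n$ by a logarithm.

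**Lemma 8.** *If $(\Theta,\Pi)$ is regular, then $O(\Lambda\,{\rm rk})$ rows are heavy. In particular, at most $c^2m$ rows are heavy.*

*Proof.* Under $\mu_{ti}$, consider the matrix martingale

$$Z_l=\frac{n\tau^2}m\,\mathbb E\big[M^{-1/2}HM^{-1/2}\mid J_1,\dots,J_l\big],\qquad0\le l\le n.$$

Its initial values satisfy $\sum_{t,i}Z_0=I-M^{-1}$. Define

$$\Gamma_j=\sum_{t,i,l}\mathbb E_{\mu_{ti}}\big[\mathbf 1[J_l=j]Z_l\big],\qquad\bar\Gamma_j=\sum_{t,i,l}\mathbb E_{\mu_{ti}}\big[\mathbf 1[J_l=j]Z_{l-1}\big].$$

A heavy row has $\|\Gamma_j\|>c$. By (R1), every row has $\|\bar\Gamma_j\|\le8n/m+{\rm negl}\le ce^{-2}$. Lemma 2 and the martingale property now give

$$c\cdot\#\{\text{heavy rows}\}\le\sum_j\mathsf D(\Gamma_j\|\bar\Gamma_j)\le\sum_{t,i,l}\mathbb E_{\mu_{ti}}\mathsf D(Z_l\|Z_{l-1})=\sum_{t,i}\mathbb E_{\mu_{ti}}{\rm tr}(Z_n\log Z_n-Z_0\log Z_0).$$

The matrices $Z_n$ are polynomially bounded, and $-x\log x\le\Lambda x+e^{-\Lambda}$ for $x\ge0$. The right side is therefore at most $O(\Lambda\,{\rm rk})+1$. If any row is heavy, then ${\rm rk}>c$, which absorbs the last term.

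The second claim follows from ${\rm rk}\le r\le m/\Lambda^2$. ∎

### D.6 The Potential Is Small

**Proposition 2.** $\Phi=O(\Lambda^{10}\mathcal E)$.

*Proof.* Let $B_k=\mu[\|g_k\|^2_{M^{-1}}]$. Then $B_{k-1}\le B_k$ and ${\rm rk}=\sum_k2^{-k}B_k$. Since $2^{-s}\le\tau^2$, (3) gives $2^{-s}\mathbb EB_s=O(\mathcal E)$. We will show that, for each $b\in[s]$,

$$\mathbb EB_{b-1}\le O(c)\,\mathbb EB_b+O(2^b)\sqrt{\Lambda^7\mathcal E\,\mathbb E\,{\rm rk}}+{\rm negl},\tag{5}$$

where the constant in $O(c)$ does not depend on $c$. Multiply by $2^{1-b}$ and sum over the $s\le2\Lambda$ tables. For small $c$, this gives $\mathbb E\,{\rm rk}=O(\Lambda^9\mathcal E)$, and (3) completes the proof. Fix $b$ from now on.

**Step 1: deleting a row.** For $k<b$, define $g_k^j$ by averaging $g_s\mathbf 1[j_b\ne j]$ over the fresh tokens $k+1,\dots,s$. For $k\ge b$, put $g_k^j=g_k$. Define

$$H_j=\sum_k2^{-k}g_k^j(g_k^j)^\top,\qquad M_j=I+\frac{n\tau^2}m\sum_{t,i}\mathbb E_{\mu_{ti}}[H_j\mid T_j^c].$$

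With $\Pi$ fixed, neither the function $H_j$ nor the matrix $M_j$ depends on $w_{bj}$.

By Cauchy–Schwarz,

$$\mu\Big[\sum_k2^{-k}(g_k-g_k^j)(g_k-g_k^j)^\top\Big]\preceq\frac2m\,\mu[g_bg_b^\top]\preceq c^2\mu[H].$$

The triangle inequality in $L^2(\mu)$, applied in each direction, gives

$$(1-c)^2\mu[H]\preceq\mu[H_j]\preceq(1+c)^2\mu[H].\tag{6}$$

It also gives $\mu[\mathbf 1_{T_j}H_j]\preceq4cM$ for light $j$. At a regular point, (R1) implies $\mu_{ti}(T_j)\le c$. At such a point, therefore,

$$M_j-I\preceq(1+4c)(M-I)\ \text{ for all }j,\qquad M_j\succeq(1-6c)M\ \text{ for light }j.\tag{7}$$

**Step 2: a cutoff.** Whether $j$ is light depends on $w_{bj}$, so we need a Lipschitz substitute for its indicator. Hold $\Pi$ and all other parameters fixed. Let $\mathcal G_j$ be the set of values of $w_{bj}$ at which $(\Theta,\Pi)$ is regular and $j$ is light. Put

$$\chi_j=\big(1-\Lambda^3\tau^{-1}{\rm dist}(w_{bj},\mathcal G_j)\big)_+.$$

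Then $\|\nabla\chi_j\|\le\Lambda^3/\tau$. On $\mathcal G_j$, we have $\chi_j=1$, and $\nabla\chi_j=0$ almost everywhere. We claim that, at a regular point,

$$\chi_j>0\quad\Longrightarrow\quad M\preceq O(1)\,M_j.\tag{8}$$

Indeed, some $w'=w_{bj}+\tau\kappa e$ lies in $\mathcal G_j$, with $\|e\|=1$ and $0\le\kappa\le\Lambda^{-3}$. Moving to $w'$ reweights $\mu_{ti}$ by

$$\lambda=\exp\sum\big(\kappa\langle e,\xi\rangle-\kappa^2/2\big),$$

where the sum runs over the tokens in row $j$. By (R2) at both points, $\lambda\in[1/2,2]$ outside a set that is negligible under both measures. Lemma 6 shows that $I+\mu[H_j]$ is at most six times its value at $w'$. Applying (6) at both points and (7) at $w'$ proves (8).

**Step 3: writing $B_{b-1}$ as a divergence.** Define $\mu^j$ like $\mu$, but condition each $\mu_{ti}$ on two events: no side record uses row $j$, and the fresh record does. Consider the vector field

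$$V_j(w_{bj})=M_j^{-1}\mu^j\big[F\,g_{b-1}^j\big].$$

It depends on $w_{bj}$ only through the fresh token inside $F$. Thus

$${\rm div}\,V_j=\mu^j\big[g_b^\top M_j^{-1}g_{b-1}^j\big].$$

Let $\beta_j$ be the indicator that no side record uses row $j$, divided by its $\mu_{ti}$-probability. Then

$$\frac1m\sum_j\chi_j\,{\rm div}\,V_j=\mu[g_b^\top v],\qquad v:=\chi_j\beta_jM_j^{-1}g_{b-1}^j\ \text{ evaluated at }j=j_b.$$

On the other hand, $B_{b-1}=\mu[g_b^\top M^{-1}g_{b-1}]$.

We compare these two expressions at a regular point. The index $j_b$ is uniform and independent of $(\sigma,g_{b-1})$. Consider the matrix

$$\chi_j\beta_jM^{1/2}M_j^{-1}M^{1/2}-I.$$

By (8), its norm is always $O(1)$. By (7), its norm is $O(c)$ when $j$ is light and unused by the side records. By Lemma 8, the remaining rows form a fraction at most $c^2+n/m\le2c^2$. Moreover,

$$\mu\big[\|g_{b-1}^{j_b}-g_{b-1}\|^2_{M^{-1}}\big]\le B_b/m^2.$$

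Together these give $\mu[\|v-M^{-1}g_{b-1}\|_M^2]=O(c^2)B_b$. By Cauchy–Schwarz,

$$B_{b-1}\le\frac1m\sum_j\chi_j\,{\rm div}\,V_j+O(c)B_b.\tag{9}$$

**Step 4: integrating by parts.** Given $\Pi$ and all other parameters, the density of $w_{bj}$ has logarithmic gradient $\psi_{bj}-w_{bj}$. The field $\chi_jV_j$ has polynomial supremum and Lipschitz constant. Hence

$$\mathbb E[\chi_j\,{\rm div}\,V_j]=\mathbb E\langle\zeta_j,V_j\rangle,\qquad\zeta_j:=\chi_j(w_{bj}-\psi_{bj})-\nabla\chi_j.$$

Irregular points contribute negligibly to both sides. At regular points, Cauchy–Schwarz and the definition of $M_j$ give

$$\langle\zeta_j,V_j\rangle^2\le2^{b-1}\mu^j[F^2]\,\|\zeta_j\|^2_{N_j},\qquad N_j:=M_j^{-1}(M_j-I)M_j^{-1}.$$

Also, $\frac1m\sum_j\mu^j[F^2]\le2\mu[Q^2]$. We bound the three parts of $\zeta_j$ on average over $j$.

- By (7) and operator monotonicity, $N_j\preceq I-M_j^{-1}\preceq2(I-M^{-1})$. The bound on $W$ gives $\frac1m\sum_j\|w_{bj}\|^2_{N_j}\le18\,{\rm rk}$.
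- By (8), $\chi_j^2N_j\preceq O(1)M^{-1}$. Lemma 7 and (3) bound the expected contribution of $\psi_{bj}$ by $O(2^b\Lambda)\,\mathbb E\,{\rm rk}+{\rm negl}$.
- Only heavy rows have $\nabla\chi_j\ne0$. Lemma 8 gives $\frac1m\sum_j\|\nabla\chi_j\|^2=O(\Lambda^7{\rm rk}/(m\tau^2))=O(\Lambda^7{\rm rk})$.

A final application of Cauchy–Schwarz, with (3) and (9), proves (5). ∎

### D.7 Proof of Theorem 2

**The transcript says little about the signal.** We cannot apply Lemma 3 directly, because $M$ depends on $\theta$. We split $\theta$ into pieces small enough that removing one barely changes $M$.

Let $K'=\lceil4K\Lambda^5\rceil$. Write $\theta=\sum_{l\le K'}\theta_l$, with independent $\theta_l\sim N(0,\frac{\Lambda^3}{rK'}I_r)$. Outside a negligible event, $K\|\theta_l\|^2\le\Lambda^{-2}$. Let $M^{(l)}$ be the matrix $M$ computed at $(\theta-\theta_l,W,\Pi)$.

This change leaves $H$ fixed. It reweights $\mu_{ti}$ by the likelihood ratio $\lambda$ of the speaker's $K$ cores. Under either law of the cores, $\log\lambda$ is Gaussian with variance at most $\Lambda^{-2}$ and mean at most $\Lambda^{-2}$ in absolute value. Hence

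$$\mathbb E^{p,i}\big[(1+\lambda)\mathbf 1[\lambda\notin[1/2,2]]\big]={\rm negl}.$$

By Markov's inequality, Lemma 6 applies outside a negligible event. It gives

$$M^{(l)}-I\preceq5(M-I)+{\rm negl},\qquad M\preceq6M^{(l)}.$$

Condition on $W$ and the other pieces $\theta_{-l}$, and apply Lemma 3 to the standardized $\theta_l$ with the matrix $M^{(l)}$. Using Lemma 7,

$$I(\theta_l;\Pi\mid W,\theta_{-l})\le O(\Phi)+O\big(\sqrt{\Lambda^3m\Phi/K'}\big)+{\rm negl}.$$

The pieces are independent, so the sum of these quantities bounds $I(\theta;\Pi\mid W)$. Proposition 2 and condition (1) give

$$K'\Phi\le\Lambda^{O(1)}(P\vee d)\,n^2\tau^2/m\le\Lambda^{O(1)-C_1}m.$$

For large $C_1$, we conclude that $I(\theta;\Pi,W)\le r/\Lambda^4$.

**The output errs on new records.** Fix $(W,\Pi)$. Let $G(\theta)$ be the mean of $y\,{\rm sign}\langle a,\hat x\rangle$ for a record with a new core. For such a record,

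$$h=\sum_bw_{bj_b}+\tau\big(y\theta+\sqrt{s+2}\,\xi\big),\qquad\xi\sim N(0,I_r).$$

Thus $G$ is odd and $1$-Lipschitz. Under the prior it is centered and sub-Gaussian with variance parameter $\Lambda^3/r$. The variational formula for relative entropy gives

$$\mathbb E\,G(\theta)\le\sqrt{2(\Lambda^3/r)\,I(\theta;\Pi,W)}\le\sqrt{2/\Lambda}.$$

A record with a new core is therefore misclassified with probability at least $1/2-O(\Lambda^{-1/2})$.

**The output errs on the dataset.** Given $\Theta$, the $PK\ge\Lambda d$ actual cores are independent and identically distributed. Generate one new record from each. Halfspaces in $\mathbb R^d$ have VC dimension $O(d)$, so the expected uniform deviation of their errors on these records is

$$O\big(\sqrt{d/(PK)}\big)=O(\Lambda^{-1/2}).$$

Hence a fresh record from a uniformly chosen actual client is misclassified with probability at least $1/2-O(\Lambda^{-1/2})$.

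Given $\Theta$ and the cores, the actual records are independent. By Lemma 1(b), the expected fraction of them that is misclassified is at least

$$\frac1{2e}-O(\Lambda^{-1/2})>0.18.$$

Each misclassified record has loss above $\alpha$. Discarding the negligible event in Lemma 4 and undoing the smoothing of the message densities leaves $\mathbb E\,{\rm err}_\alpha(\hat x)\ge1/6$ on average over admissible datasets. Some admissible dataset therefore satisfies the same bound. ∎
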